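# Semidefinite formulations of regularized robust portfolio execution: the cost of prohibiting purchases

Claude

*Autonomous unpublished manuscript*

**Abstract** Moazeni, Coleman and Li compute a regularized robust strategy for liquidating $m$ assets in $N$ periods from a semidefinite program. Its constraints grow with $N$, although the number of uncertain price impact parameters does not. We study how small an exact formulation, valid for every uncertainty set, can be. Size is measured by the dimension of the semidefinite cone. When purchasing is allowed, we give a formulation of size $O(m^2\log N)$. For $m\ge2$, the regularization constraint alone requires size $\Omega(m^2+m\log N)$, so the dependence on $N$ is optimal. When purchasing is prohibited, we give a formulation of size $O(mN+m^2\log N)$ and show that a logarithmic dependence on $N$ is impossible. For positive risk aversion and $2\log_2N+30\le m\le N/\log_2N$, the smallest size is $\Theta(mN)$ in the worst case over the covariance matrix. The lower bound comes from a time-invariant market whose optimal selling pattern follows the iterates of the tent map.

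**Keywords** Robust optimization · Portfolio execution · Semidefinite programming · Extension complexity

## 1 Introduction

A robust optimization model is useful only if it can be written in a form that a solver accepts. This form is often a semidefinite program, see, e.g., [4]. The same model can have formulations of very different sizes, and it is rarely known whether a given one can be substantially improved.

Moazeni, Coleman and Li [16] study the portfolio execution problem of Almgren and Chriss [2] with uncertain impact matrices. They regularize the uncertainty set by a lower bound on the smallest eigenvalue of the Hessian, and obtain the robust strategy from a semidefinite program. Their derivation does not depend on the shape of the uncertainty set. It covers both unconstrained strategies and strategies in which purchasing is prohibited.

For $m$ assets and $N$ periods, the matrix inequalities in [16] have $\Theta(m^2N^2)$ entries. The standard decomposition of sparse semidefinite matrices [1] reduces this size to $O(m^2N)$, and we know of no smaller formulation in the literature. Yet these inequalities describe a convex set of dimension only $2m^2+1$, and the data are the same in every period. One may therefore hope to remove most of the dependence on $N$.

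We show that the answer depends on whether purchasing is allowed. Our results concern exact formulations which, like that of [16], serve all uncertainty sets.

Firstly, for unconstrained strategies, we construct a formulation of size $O(m^2\log N)$. We prove a lower bound $\Omega(m^2+m\log N)$ for all $m\ge2$ and all market data.

Secondly, when purchasing is prohibited, we construct a formulation of size $O(mN+m^2\log N)$. For positive risk aversion and $m\ge2\log_2N+30$, we prove a lower bound $\Omega(mN)$ on an open set of covariance matrices. The two bounds agree up to an absolute constant if also $m\le N/\log_2N$. Without the regularization constraint, sixteen assets already force linear growth in $N$.

Several of our tools have precedents. The upper bounds adapt cyclic reduction [6] and Riccati doubling [3] to matrix inequalities. Representations of logarithmic size are known for matrix powers and geometric means, see [8]. The lower bounds use the principle that a set with a small semidefinite representation has a boundary of small algebraic degree. This principle is due to Gouveia, Parrilo and Thomas [9] and, in a sharper form, to Fawzi and Safey El Din [7]. Recent lower bounds for constraint satisfaction problems [12] and for Euclidean balls [13] concern sets of growing dimension. They do not address a horizon that grows while the dimension stays fixed.

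Our main task is to show that the optimal execution cost has large degree. Parametric programs with exponentially many pieces are classical [15, 17]. So are chaotic optimal policies under heavy discounting [5], and the generation of oscillations by composing positive parts [19]. Löfberg [14] realizes piecewise affine dynamics by model predictive controllers with suitably designed constraints. In the execution problem we cannot design the constraints, which only say that holdings decrease. The data must also be the same in every period, and must satisfy the regularization constraint. We meet these requirements by letting a small group of assets act as a clock for the others.

Section 2 describes the model and defines the size of a formulation. The compact formulations are derived in Sect. 3. Section 4 relates size to degree. The lower bounds are proved in Sects. 5 and 6, and their implications are collected in Sect. 7. Section 8 discusses limitations and open cases.

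## 2 Robust portfolio execution and its formulations

We use the model of [16], with $N\ge4$ periods of length $\tau>0$. The positions are $x_0=\bar S,x_1,\dots,x_N=0$ in $\mathbb R^m$, where $\bar S$ has positive entries. The trades are $n_k=x_{k-1}-x_k$, and $z=(x_1,\dots,x_{N-1})$. The feasible set $\mathcal R$ is either

$$\mathcal R_0=\mathbb R^{m(N-1)}\qquad\text{or}\qquad\mathcal R_c=\{z:\ n_k\ge0,\ k=1,\dots,N\}.$$

Let $H$ and $G$ be the temporary and permanent impact matrices, $C\succeq0$ the covariance matrix, and $\mu\ge0$ the risk aversion parameter. Put $\Theta=(H+H^T)/\tau-G$ and $\Gamma=2\mu\tau C$. The mean-variance objective is

$$
\begin{aligned}
\Upsilon(z,H,G)&=\tfrac1\tau\bar S^TH\bar S+\tfrac12z^TW(H,G,\mu)z+b^Tz\\
&=\tfrac1\tau\bar S^TH\bar S+\sum_{k=1}^N\Big(\tfrac12x_k^T\Gamma x_k-x_k^T\Theta n_k\Big).
\end{aligned}\tag{1}
$$

Here $b=(-\Theta\bar S,0,\dots,0)$. The matrix $W(H,G,\mu)$ is symmetric and block tridiagonal, with diagonal blocks $\Theta+\Theta^T+\Gamma$ and subdiagonal blocks $-\Theta$. When it is positive definite, we write $\varphi(H,G)=\min_{z\in\mathcal R}\Upsilon(z,H,G)$.

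Given a compact convex uncertainty set $\mathcal U$ and a regularization parameter $\rho>0$, the regularized robust problem is

$$\Phi_\mu(\rho)=\min_{z\in\mathcal R}\ \max\{\Upsilon(z,H,G):\ (H,G)\in\mathcal U,\ W(H,G,0)\succeq\rho I\}.$$

Assume that the inner feasible set is nonempty. By the minimax theorem, as in [16, Sect. 4],

$$\Phi_\mu(\rho)=\max\{v:\ (H,G)\in\mathcal U,\ (H,G,v)\in\mathcal E_\rho\},\tag{2}$$

where

$$\mathcal E_\rho=\{(H,G,v):\ W(H,G,0)\succeq\rho I,\ v\le\varphi(H,G)\}.$$

The robust strategy is the nominal optimal strategy at a solution $(H,G)$ of (2).

Write $\mathcal R_c=\{z:Az\le c\}$. By quadratic programming duality, $v\le\varphi(H,G)$ holds for $\mathcal R_c$ if and only if some $\lambda\in\mathbb R^{mN}_+$ satisfies

$$(b+A^T\lambda)^TW(H,G,\mu)^{-1}(b+A^T\lambda)\le\tfrac2\tau\bar S^TH\bar S-2c^T\lambda-2v.\tag{3}$$

The program in [16] expresses (3) by a Schur complement, with $\lambda$ omitted for $\mathcal R_0$.

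A *system* in the variables $(w,y)$ consists of linear equations and linear matrix inequalities (LMIs). If the LMIs have orders $s_1,s_2,\dots$, its *size* is

$$d=\sum_j s_j(s_j+1)/2.$$

Thus a scalar inequality counts once, and equations are free. The system *represents* the set of $w$ for which it is solvable in the *auxiliary variables* $y\in\mathbb R^p$.

**Definition 2.1** A *formulation of the regularized problem* is a system that represents $\mathcal E_\rho$. A *formulation of the classical problem* is a system in $(H,G,v,y)$ which, whenever $W(H,G,\mu)\succ0$, is solvable in $y$ exactly when $v\le\varphi(H,G)$.

The coefficients may depend in any way on $N,\tau,\mu,\rho,\bar S$ and $C$. The definition expresses the requirement that appending $(H,G)\in\mathcal U$ and maximizing $v$ gives the robust value for every $\mathcal U$, including single points.

Throughout, $\mathbf 1$ is a vector of ones and $(\cdot)_+$ is the entrywise positive part. We denote by $T$ the tridiagonal matrix of order $N-1$ with diagonal entries $2$ and adjacent entries $-1$.

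## 3 Compact semidefinite formulations

We first write the Hessian as a sum of small blocks, only logarithmically many of which are different.

**Lemma 3.1** *Let $M$ be symmetric and block tridiagonal, with $N-1$ diagonal blocks $D$ and with subdiagonal blocks $-\Theta$. There are at most $2\log_2N+1$ symmetric matrices $M_j$ of order at most $3m$, linear in $(D,\Theta)$ and in auxiliary variables, with the following properties.*

(a) *For fixed matrices $L_i$ and labels $j(i)$, and all values of the variables,*

$$M=\sum_{i=1}^{N-2}L_i^TM_{j(i)}L_i.\tag{4}$$

*The label $0$ occurs once, and the corresponding $L_i$ maps $z$ to $\zeta=(x_1,x_{N-1})$.*

(b) *If $M\succeq0$, the auxiliary variables can be chosen so that every $M_j\succeq0$ and $\zeta^TM_0\zeta=\min_{x_2,\dots,x_{N-2}}z^TMz$.*

*Proof* Starting from $N-2$, split each integer $j>1$ as $j=j'+j''$. Use two halves if $j$ is even, and $(j-1)+1$ otherwise. At most $2\log_2N$ different integers $j>1$ occur. For each of them, introduce a quadratic form $q_j$ on $\mathbb R^{2m}$ whose coefficients are auxiliary variables. Put

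$$q_1(x,x')=\tfrac12x^TDx+\tfrac12x'^TDx'-2x'^T\Theta x.$$

For $j>1$, let $M_j$ be the matrix of the form

$$q_{j'}(x,x')+q_{j''}(x',x'')-q_j(x,x'').$$

Let $M_0$ be the matrix of $q_{N-2}(x,x')+\frac12x^TDx+\frac12x'^TDx'$.

The splitting rule divides the interval $[1,N-1]$ into unit intervals by $N-3$ splits. For a split of $[k,k+j]$, evaluate the form of $M_j$ at $(x_k,x_{k+j'},x_{k+j})$. The sum over all splits telescopes to

$$\sum_{k=2}^{N-1}q_1(x_{k-1},x_k)-q_{N-2}(x_1,x_{N-1}).$$

Adding $\zeta^TM_0\zeta$ gives $z^TMz$, which proves (a).

For (b), choose

$$q_j(x,x')=\inf\Big\{\sum_{k=1}^jq_1(\xi_{k-1},\xi_k):\ \xi_0=x,\ \xi_j=x'\Big\}.$$

Since $j\le N-2$, this sum plus $\frac12x^TDx+\frac12x'^TDx'$ is the quadratic form of a principal submatrix of $M$. The infimum is therefore finite. Hence it is attained and is a quadratic form in $(x,x')$. Concatenating minimizing sequences gives $M_j\succeq0$ for $j>1$. The assertions about $M_0$ follow from the definition of $q_{N-2}$. □

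**Theorem 3.1** *For all data, the regularized problem has the following formulations.*

(a) *For $\mathcal R_0$: at most $4\log_2N+2$ LMIs of order at most $3m$. The size is $O(m^2\log N)$.*

(b) *For $\mathcal R_c$: at most $N/m+4\log_2N+2$ LMIs of order at most $4m$, together with $mN+1$ scalar inequalities and $m(N-1)$ equations. The size is $O(mN+m^2\log N)$.*

*The same bounds hold for the classical problem.*

*Proof* Apply Lemma 3.1 with $D=\Theta+\Theta^T-\rho I$. The inequalities $M_j\succeq0$ then represent the regularization constraint. They are omitted for the classical problem. It remains to represent $v\le\varphi(H,G)$ when $W=W(H,G,\mu)\succ0$. For this we apply Lemma 3.1 to $M=W$, with new auxiliary variables.

(a) Require $M_j\succeq0$ for $j\ne0$, and

$$\zeta^TM_0\zeta-2x_1^T\Theta\bar S+\tfrac2\tau\bar S^TH\bar S-2v\ge0\quad\text{for all }\zeta=(x_1,x_{N-1}).$$

The last condition is an LMI of order $2m+1$. By (4), these conditions imply $\Upsilon(z,H,G)\ge v$ for all $z$. The converse follows from Lemma 3.1(b).

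(b) Abbreviate (3) as $\beta^TW^{-1}\beta\le\gamma$, where $\beta$ and $\gamma$ are linear in $(H,G,v,\lambda)$. Introduce a vector variable $\beta_i$ for each term of (4). Divide the terms into batches of at most $m$ terms with a common label. At most $N/m+2\log_2N+1$ batches are needed.

For a batch with label $j$, let $B$ have the corresponding $\beta_i$ as columns, and introduce a symmetric matrix variable $Y$. Require $\lambda\ge0$ and

$$\begin{pmatrix}M_j&B\\B^T&Y\end{pmatrix}\succeq0\ \text{ for every batch},\qquad\sum_iL_i^T\beta_i=\beta,\qquad\sum_{\text{batches}}\operatorname{tr}Y\le\gamma.\tag{5}$$

The LMIs give $(L_iz)^TM_{j(i)}L_iz-2\beta_i^TL_iz+Y_{ii}\ge0$ for every $i$ and $z$. Summing yields $z^TWz-2\beta^Tz+\gamma\ge0$. The choice $z=W^{-1}\beta$ gives (3).

Conversely, assume (3), choose all $M_j\succeq0$, and put $z=W^{-1}\beta$. For each batch let $\Xi$ have the columns $L_iz$, and take $B=M_j\Xi$ and $Y=\Xi^TM_j\Xi$. The LMIs in (5) hold. By (4), $\sum_iL_i^T\beta_i=Wz=\beta$ and $\sum\operatorname{tr}Y=z^TWz\le\gamma$. □

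The batches in (5) save a factor $m$ over the use of one LMI per term. The remaining term $mN$ is the subject of Sect. 6.

## 4 Size and algebraic degree

Let $f$ be a real function on a nonempty open convex set $\Omega\subseteq\mathbb R^r$. We write $\deg f$ for the least degree of a nonzero polynomial that vanishes on the graph of $f$, with $\deg f=\infty$ if there is none.

The next lemma is a variant of [7, Theorem 1], and both parts follow the method of that paper. We use the bilinear structure of the optimality conditions, as in [18], to keep track of the auxiliary variables as well.

Define the degree of a complex affine variety as the sum of the degrees of its irreducible components. We need the following facts from [11]. The degree does not increase under intersection with an affine subspace, or on passing to the closure of a linear image. A proper subvariety of degree $e$ lies in the zero set of a nonzero polynomial of degree at most $e$. We also use that the Segre embedding of $\mathbb P^a\times\mathbb P^{a'}$ has degree $\binom{a+a'}{a}$, see [10].

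**Lemma 4.1**

(a) *If $f_j\to f$ pointwise on $\Omega$, then $\deg f\le\liminf_j\deg f_j$.*

(b) *Consider a system of size $d$ in $(t,v,y)\in\mathbb R^r\times\mathbb R\times\mathbb R^p$. Assume that, for $t\in\Omega$, it is solvable in $y$ exactly when $v\le f(t)$. Then*

$$\deg f\le\min\{2^{d+r},\ (d+r)^{p+r+1}\}.$$

*Proof* For (a), normalize the coefficient vectors of the polynomials and pass to a convergent subsequence.

For (b), let $\mathcal S$ be the solution set. Its projection to $(t,v)$ has interior points. Its affine hull can therefore be parametrized by $(t,v)$ and at most $p$ further variables, which removes the equations. The kernel of each LMI at a relative interior point of $\mathcal S$ is contained in its kernel throughout the affine hull. Restricting each LMI to the orthogonal complement of this kernel makes the system strictly feasible. We also discard auxiliary variables until their coefficient matrices are linearly independent. None of these steps increases $d$ or $p$.

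Write the resulting system as

$$X=X_0+\sum_it_iX_i^t+vX^v+\sum_iy_iX_i^y\succeq0,$$

in a $d$-dimensional space of symmetric block diagonal matrices. Every $t\in\Omega$ is interior to the projection of the solution set, so the system is strictly feasible for that fixed $t$. Semidefinite duality then gives, at $v=f(t)$, a vector $y$ and a matrix $Z$ in the same space such that

$$XZ=0,\qquad\operatorname{tr}(ZX^v)=-1,\qquad\operatorname{tr}(ZX_i^y)=0\quad(i=1,\dots,p).\tag{6}$$

Let $\mathcal W$ be the variety of complex solutions $(t,v,y,Z)$ of (6). Let $\mathcal Y$ be the Zariski closure of its projection to $(t,v)$. Then $\mathcal Y$ contains the graph of $f$.

We first show that $\mathcal Y\ne\mathbb C^{r+1}$. Each component of $\mathcal W$ has a dense open subset on which it is smooth and $X$ has constant rank. Along a holomorphic curve in this subset, choose locally a holomorphic basis matrix $K$ of $\ker X$. Differentiating $XK=0$ gives $K^T\dot XK=0$. Since $Z$ is symmetric and $XZ=0$, it has the form $KZ'K^T$. Hence $\operatorname{tr}(Z\dot X)=0$, that is,

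$$\dot v=\sum_i\operatorname{tr}(ZX_i^t)\,\dot t_i.$$

The differential of the projection is thus nowhere surjective on this subset, and the image is not dense.

The trace conditions confine $Z$ to an affine chart of $\mathbb P^{d-p-1}$. The tensors $(1,t,v,y)\otimes Z$ therefore form an affine chart of the Segre embedding of $\mathbb P^{p+r+1}\times\mathbb P^{d-p-1}$. The entries of $XZ$ are linear functions of this tensor. So are $t$ and $v$, because $\operatorname{tr}(ZX^v)=-1$. Consequently $\mathcal Y$ has degree at most $\binom{d+r}{p+r+1}$, and a nonzero polynomial of at most this degree vanishes on it. Its real or imaginary part gives both bounds. □

## 5 Size of the regularization constraint

The regularization constraint by itself makes the logarithm in Theorem 3.1 necessary.

**Theorem 5.1** *Let $m\ge2$ and $\rho>0$. For either feasible set and all data, every formulation of the regularized problem has size*

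$$d\ge\max\big\{m^2,\ \lfloor m/2\rfloor\,(\log_2\lfloor N/2\rfloor-1)\big\}.$$

*Proof* Write $W(\Theta)$ for $W(H,G,0)$. Fix $H$, rescale, and treat $v$ as an auxiliary variable. This gives a system of size $d$ that represents

$$\mathcal K=\{\Theta:\ W(\Theta)\succeq I\}.$$

The set $\mathcal K$ has interior points in $\mathbb R^{m^2}$. It contains no line, since $\Theta\mapsto W(\Theta)$ is injective. A direction in the affine hull of the solution set that leaves all LMI matrices unchanged must therefore leave $\Theta$ unchanged. Hence $d\ge m^2$.

Let $r=\lfloor m/2\rfloor$ and $0<\epsilon<\lambda_{\min}(T)$. Restrict $\Theta$ to block diagonal matrices with blocks

$$\begin{pmatrix}a_i&-t_i/\sqrt\epsilon\\ t_i/\sqrt\epsilon&1/\epsilon\end{pmatrix},\qquad i=1,\dots,r,$$

and one more diagonal entry $1/\epsilon$ if $m$ is odd. Let $\Delta$ be the matrix of order $N-1$ with superdiagonal entries $1$, subdiagonal entries $-1$, and zeros elsewhere. By a Schur complement, $\Theta\in\mathcal K$ if and only if

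$$a_iT\succeq I+t_i^2\Delta^T(T-\epsilon I)^{-1}\Delta,\qquad i=1,\dots,r.\tag{7}$$

Let $\alpha_\epsilon(t_i)$ be the least $a_i$ satisfying (7). It is continuous in $(\epsilon,t_i)$, also at $\epsilon=0$. The equation $v=-\sum_ia_i$ gives a system of size $d$ for $v\le-\sum_i\alpha_\epsilon(t_i)$. Both parts of Lemma 4.1 now yield

$$\deg\sum_{i=1}^r\alpha_0(t_i)\le2^{d+r}.\tag{8}$$

We next determine $\alpha_0$. Extend $u,w\in\mathbb R^{N-1}$ by zeros at the indices $0$ and $N$. Then

$$w^T\Delta u=\sum_{k=1}^N(u_{k-1}+u_k)(w_{k-1}-w_k),\qquad w^TTw=\sum_{k=1}^N(w_{k-1}-w_k)^2.$$

The differences $w_{k-1}-w_k$ range over all vectors with sum zero. Maximizing $2w^T\Delta u-w^TTw$ therefore gives

$$\Delta^TT^{-1}\Delta=4I-T-\tfrac4N\mathbf 1\mathbf 1^T.$$

For a scalar $t$ and $a=\alpha_0(t)$, it follows that

$$s=\frac{1+4t^2}{a+t^2}\quad\text{is the smallest eigenvalue of}\quad T+\frac{4t^2}{N(a+t^2)}\mathbf 1\mathbf 1^T.$$

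The eigenvalues of $T$ are positive and simple, with eigenvectors $(\sin(jk\pi/N))_k$ for $j=1,\dots,N-1$. Such a vector is orthogonal to $\mathbf 1$ exactly when $j$ is even. Thus, for small $t\ne0$, the number $s$ lies strictly between the first two eigenvalues of $T$. The characteristic equation of the rank one update becomes

$$4t^2R(s)=-1,\qquad R(s)=1+\frac sN\mathbf 1^T(T-sI)^{-1}\mathbf 1.\tag{9}$$

The rational function $R$ is finite at infinity and has exactly $\nu=\lfloor N/2\rfloor$ poles, all simple. So it has degree $\nu$ and is not a square. The complex curve (9) is therefore irreducible and has $\nu$ points over a generic $t$. The same holds for the closure $\mathcal C$ of its image under the birational substitution $a=(1+4t^2)/s-t^2$. The curve $\mathcal C$ contains an arc of the graph of $\alpha_0$.

Let $a^{(1)},\dots,a^{(\nu)}$ be the branches of $\mathcal C$ over a small generic disc. No two of them differ by a constant. Otherwise the irreducible curve $\mathcal C$ would be invariant under a nonzero translation of $a$, and its fibers would be infinite. The $\nu^r$ functions $\sum_ia^{(j_i)}(t_i)$ are consequently distinct.

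Suppose that a nonzero polynomial $P(t,v)$ vanishes on the graph of $\sum_i\alpha_0(t_i)$. A product of arcs is Zariski dense in $\mathcal C^r$, so $P(t,\sum_ia_i)$ vanishes on $\mathcal C^r$. For generic $t$, the nonzero polynomial $P(t,\cdot)$ then has $\nu^r$ distinct roots. With (8), this gives $\nu^r\le2^{d+r}$. □

*Remark 5.1* Positivity of $\rho$ is essential to this argument. Let $\Theta_s$ and $\Theta_a$ be the symmetric and skew parts of $\Theta$, so that $W(\Theta)=T\otimes\Theta_s+\Delta\otimes\Theta_a$. The eigenvalues of $T^{-1/2}\Delta T^{-1/2}$ are $\mathrm i\cot(j\pi/N)$, $j=1,\dots,N-1$. Hence $W(\Theta)\succeq0$ is equivalent to the single Hermitian inequality $\Theta_s+\mathrm i\cot(\pi/N)\Theta_a\succeq0$, whose size does not depend on $N$.

## 6 Execution when purchasing is prohibited

In this section $\mathcal R=\mathcal R_c$, and $n_k[i]$ denotes the trade in asset $i$ in period $k$. By a *cost* we mean a function which, up to a constant, has the form

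$$J(z)=\sum_{k=1}^N\Big(\tfrac12n_k^T\Sigma n_k+x_k^T\Lambda n_k\Big)+\tfrac12\sum_{k=1}^Nx_k^T\Gamma x_k,\qquad\Sigma=\Sigma^T,\quad\Gamma\succeq0.\tag{10}$$

We call the first sum its *impact part*. Telescoping gives

$$\sum_kn_k^T\Sigma n_k=\bar S^T\Sigma\bar S-2\sum_kx_k^T\Sigma n_k.$$

Thus (10) is the objective (1) with $\Theta=\Sigma-\Lambda$, up to a constant that depends only on $H$, $\Sigma$ and $\bar S$. Any $H$ can be used, with $G=(H+H^T)/\tau-\Theta$. The Hessian of $J$ is $W(H,G,\mu)$, and that of its impact part is $W(H,G,0)$.

### 6.1 A periodic trading pattern

For a strictly convex cost, we say that asset $i$ is *sold* in period $k$ if $n_k[i]>0$ at the minimizer. It is *held* if the constraint $n_k[i]\ge0$ has a positive multiplier.

A *clock* is a portfolio with a strictly convex cost $J_0$ and four distinguished assets $i_0,i_1,i_2,i_*$ that behave as follows. Asset $i_j$ is held in the periods $k\equiv j\pmod 3$ and sold in all others. Asset $i_*$ is held in every period $k\ge2$.

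Let $z^*$ be the minimizer of $J_0$, and read the index of $i_k$ modulo 3. Convexity and the optimality conditions give a constant $\kappa>0$ with

$$J_0(z)\ge J_0(z^*)+\kappa\Big(\sum_{k=1}^Nn_k[i_k]+\sum_{k=2}^Nn_k[i_*]\Big),\qquad z\in\mathcal R_c.\tag{11}$$

We build clocks from assets that compute positive parts. Start from a base portfolio with a strictly convex cost $J_b$. Add assets $i=1,2,\dots$, called *gates*. The *input* $f_{i,k}$ of gate $i$ is an affine function, the same for all $k$, of the period $k$ positions and trades of the base assets and the earlier gates.

Define $\hat f_{i,k}$ recursively as the value of this input when the base follows its optimal strategy and each earlier gate $j$ has trades $(\hat f_{j,k})_+$. Give gate $i$ the initial holding $\sum_k(\hat f_{i,k})_+$, which we assume to be positive.

**Lemma 6.1** *For all sufficiently small $\eta>0$, the cost*

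$$J_b+\sum_i\eta^i\sum_{k=1}^N\Big(\tfrac12n_k[i]^2-n_k[i]f_{i,k}\Big)\tag{12}$$

*is strictly convex. Its impact part is strictly convex if that of $J_b$ is. Gate $i$ is sold when $\hat f_{i,k}>0$ and held when $\hat f_{i,k}<0$.*

*Proof* The constant term of an input contributes only a constant, since total sales are fixed. Hence (12) has the form (10).

Group the variables by gate, with the base as group $0$. The diagonal Hessian block of gate $i$ is $\eta^iT$. The block that couples it with a group $j<i$ is $O(\eta^i)$. After scaling the rows and columns of group $i$ by $\eta^{-i/2}$, the Hessian tends to a positive definite block diagonal matrix. The same argument applies to the impact part.

The feasible set is a compact product of simplices. As $\eta\to0$, the optimal base strategy therefore tends to the minimizer of $J_b$. Fix all assets other than gate $i$ at their optimal values. Up to a constant, (12) divided by $\eta^i$ is then

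$$\sum_k\Big(\tfrac12n_k[i]^2-n_k[i](f_{i,k}+e_{i,k})\Big),$$

where the numbers $e_{i,k}=O(\eta)$ come from later gates. Thus $n_k[i]=(f_{i,k}+e_{i,k}+\nu_i)_+$ for a scalar $\nu_i$. The multiplier of $n_k[i]\ge0$ is $\eta^i(-f_{i,k}-e_{i,k}-\nu_i)_+$.

Assume inductively that $f_{i,k}\to\hat f_{i,k}$. Since the trades sum to $\sum_k(\hat f_{i,k})_+>0$, we get $\nu_i\to0$ and $n_k[i]\to(\hat f_{i,k})_+$. This continues the induction and proves the assertions about signs. □

**Lemma 6.2**

(a) *There is a clock with at most $\log_2N+6$ assets whose impact part is strictly convex.*

(b) *There is a clock with seven assets.*

*Proof* (a) Take one base asset with holding $N$ and cost $\frac12\sum_kn_k^2$. Its optimal position is $x_k=N-k$. The affine expression $w=N-x_k+\frac14$ thus has the value $k+\frac14$. This value lies in $[0,3\cdot2^L]$, where $L=\lceil\log_2((N+1)/3)\rceil\le\log_2N$.

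For $j=L,L-1,\dots,0$, add a gate with input $w-3\cdot2^{j-1}$, and then subtract twice its trade from $w$. Skip the step if the value of the input is never positive. Each step folds $[0,3\cdot2^j]$ onto its lower half and preserves the distance to $3\mathbb Z$. At the end, $w$ has the values $\frac14,\frac54,\frac34$ for $k\equiv0,1,2$, respectively.

Add gates $i_0,i_1,i_2$ with inputs

$$w-\tfrac12,\qquad 1-w,\qquad n_k[i_0]+n_k[i_1]-\tfrac58.$$

On the three residue classes, their values are $(-\frac14,\frac34,\frac14)$, $(\frac34,-\frac14,\frac14)$ and $(\frac18,\frac18,-\frac18)$. Finally add $i_*$ with input $3-2(N-x_k)$, whose value is $3-2k$. Lemma 6.1 gives a clock with at most $L+6$ assets.

(b) Take three base assets, numbered $1,2,3$ modulo 3, with holdings $S=(2,1,1)$. Let $\Gamma=I$ and $\Theta=\theta\Pi$, where $\Pi$ shifts coordinates cyclically forward. For small $\theta>0$ the cost is strictly convex. With $x_k=\theta^ky_k$, the unconstrained optimality conditions are

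$$\big(I+\theta(\Pi+\Pi^T)\big)y_k=\Pi y_{k-1}+\theta^2\Pi^Ty_{k+1},\qquad y_0=S,\quad y_N=0.$$

This linear system is nonsingular at $\theta=0$. Hence $\theta^{1-k}n_k\to\Pi^{k-1}S$ as $\theta\to0$, for $k=1,\dots,N$. For small $\theta$ all trades are positive, so this strategy is also optimal on $\mathcal R_c$.

Fix such a $\theta$, sufficiently small. In terms of the base trades, the input $\mathbf 1^Tn_k-3n_k[j]$ is negative for $k\equiv j$ and positive otherwise. The input $\mathbf 1^Tn_k-1$ is positive for $k=1$ and negative otherwise. Use these inputs for $i_j$ and $i_*$, and apply Lemma 6.1. □

### 6.2 A cost with exponentially many pieces

Write $\mathbb R^9$ as three copies of $\mathbb R^3$. Let $E_k$ be the $9\times3$ inclusion matrix of copy $k$, with $k$ read modulo 3. For $Q\succ0$, $\sigma\ge0$ and $u_0=u_N=0$, put

$$K(u)=\tfrac12\sum_{k=1}^N\big(u_k^TQu_k+\sigma\|u_{k-1}-u_k\|_2^2\big).$$

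The clock will allow us to embed the following problem, in which the constraint rotates among the three copies:

$$\psi(t)=\min\big\{K(u)+g(t)^Tu_1:\ E_k^T(u_{k-1}-u_k)\ge0,\ k=1,\dots,N\big\}.\tag{13}$$

When $g:\mathbb R\to\mathbb R^9$ is affine, the minimizer is continuous and piecewise affine in $t$. Thus $\psi$ is continuously differentiable and has finitely many quadratic pieces.

**Lemma 6.3** *There are $Q\succ0$, $\sigma>0$ and an affine $g$ such that $\psi$ has at least $2^N-1$ breakpoints in $(-1,1)$. Among its pieces in this interval are at least $2^{N/2}$ polynomials, no two of which differ by a constant.*

*Proof* Define

$$a(t)=\begin{pmatrix}1\\2+t\\t\end{pmatrix},\qquad F=\begin{pmatrix}1&0&0\\-1&2&-4\\-3&2&-4\end{pmatrix}.$$

Since $|t|=2t_+-t$, we have

$$F\,a(t)_+=a(1-2|t|),\qquad |t|\le1.\tag{14}$$

For small $\epsilon>0$, put

$$P=I+\epsilon\sum_{j=0}^2\big(E_{j+1}FE_j^T+E_jF^TE_{j+1}^T\big),\qquad Q=P^{-1},\qquad g(t)=-QE_1a(t).$$

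Introduce multipliers $\lambda_k\in\mathbb R^3_+$ for (13). The Lagrangian is $K(u)+\sum_{k=1}^{N-1}h_k^Tu_k$, where $h_k=E_k\lambda_k-E_{k+1}\lambda_{k+1}$, with $g(t)$ added for $k=1$. Duality gives

$$-\psi(t)=\min_{\lambda\ge0}D_\sigma(\lambda,t),\qquad D_\sigma=\tfrac12h^T(I\otimes Q+\sigma T\otimes I)^{-1}h.$$

The ranges of $E_k$ and $E_{k+1}$ are orthogonal, so $\lambda\mapsto h$ is injective. Therefore $D_\sigma$ is strictly convex in $\lambda$, and its minimizer is continuous in $(\sigma,t)$ for $\sigma\ge0$.

First take $\sigma=0$. Let $\omega_1=\omega_N=1$, and $\omega_k=2$ otherwise. Since $E_k^TPE_k=I$ and $E_{k+1}^TPE_k=\epsilon F$,

$$D_0=\tfrac12g^TPg-a(t)^T\lambda_1+\tfrac12\sum_{k=1}^N\omega_k\|\lambda_k\|_2^2-\epsilon\sum_{k=1}^{N-1}\lambda_{k+1}^TF\lambda_k.$$

Substitute $\lambda_k=\epsilon^{k-1}\ell_k/(\omega_1\cdots\omega_k)$. The gradient with respect to $\lambda_k$ is then a positive multiple of $\ell_k-\pi_k$, where

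$$\pi_k=F\ell_{k-1}+\frac{\epsilon^2}{\omega_k\omega_{k+1}}F^T\ell_{k+1}.$$

Here $F\ell_0$ stands for $a(t)$, and the last term is absent for $k=N$. The optimality conditions are $\ell_k=(\pi_k)_+$.

Induction on $k$ gives $\max_k\|\ell_k\|_2\le c_N(1+\epsilon^2\max_k\|\ell_k\|_2)$, with $c_N$ independent of $\epsilon$ and of $t\in[-1,1]$. So $\ell$ stays bounded as $\epsilon\to0$. A second induction, using (14), gives

$$\pi_k\to a(t_k),\qquad t_1=t,\quad t_{k+1}=1-2|t_k|.\tag{15}$$

As a function of $t\in(-1,1)$, the iterate $t_k$ vanishes, and changes sign, exactly at the odd multiples of $2^{1-k}$. For $k=1,\dots,N$, these points divide $(-1,1)$ into $2^N$ equal intervals. At the midpoints of the intervals all $t_k$ are nonzero. At two consecutive midpoints exactly one $t_k$ has different signs.

Choose $\epsilon$ so small that, at every midpoint, the entries of $\pi_k$ have the signs of their limits in (15). The minimizers at the midpoints are then strictly complementary, and consecutive supports differ by exactly one index. By continuity this remains true for some $\sigma>0$, which we now fix.

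Near a midpoint with support $\mathcal I$, the function $-\psi$ equals

$$\chi_{\mathcal I}(t)=\min\{D_\sigma(\lambda,t):\ \lambda\text{ vanishes outside }\mathcal I\},$$

with no sign constraints. This is a polynomial of degree at most two. For two consecutive midpoints, name the supports so that $\mathcal I\subsetneq\mathcal I'$. Strict convexity gives $\chi_{\mathcal I'}<\chi_{\mathcal I}$ at the midpoint with support $\mathcal I'$. The two polynomials differ, so a breakpoint lies between the midpoints.

Finally, suppose that the graph of the continuous piecewise affine function $\psi'$ on $(-1,1)$ uses $q$ distinct lines. Each breakpoint is an intersection of two of them. Hence $\binom q2\ge2^N-1$, and $q\ge2^{N/2}$. □

### 6.3 The lower bound

**Theorem 6.1** *Let $\mathcal R=\mathcal R_c$, and let $\mu>0$, $\rho>0$, $\tau>0$ and positive holdings $\bar S$ be given.*

(a) *Assume that $r=\lfloor(m-6-\log_2N)/9\rfloor\ge1$. There is a nonempty open set of positive definite covariance matrices for which every formulation of the regularized problem, of size $d$ and with $p$ auxiliary variables, satisfies*

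$$d\ge r\Big(\frac N2-1\Big),\qquad(p+r+1)\log_2(d+r)\ge\frac{rN}2.\tag{16}$$

(b) *The same holds for the classical problem, with $r=\lfloor(m-7)/9\rfloor\ge1$.*

*Proof* Take the clock from the corresponding part of Lemma 6.2, and add $r$ groups of nine assets. Let $\xi_k^l\in\mathbb R^9$ be the positions of group $l$. We measure them relative to the positions $x_k[i_j]$ of the clock assets:

$$u_k^l=\xi_k^l-\sum_{j=0}^2x_k[i_j]\,E_j\mathbf 1.$$

Choose the initial holdings so that $u_0^l=0$. These holdings are positive, and also $u_N^l=0$. The prohibition of purchases in group $l$ reads

$$E_j^T(u_{k-1}^l-u_k^l)+n_k[i_j]\,\mathbf 1\ge0,\qquad j=0,1,2,\quad k=1,\dots,N.\tag{17}$$

With $K$ and $g$ from Lemma 6.3, define for $t\in[-1,1]^r$

$$J^{t}=J_0+\sum_{l=1}^r\Big(K(u^l)+\frac{\delta}{S_*}\sum_{k=1}^Nn_k[i_*]\,g(t_l)^Tu_k^l\Big),$$

where $S_*$ is the holding of $i_*$. This cost has the form (10). The matrices $\Sigma$ and $\Gamma$ do not depend on $t$, and $\Lambda$ is affine in $t$.

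At $\delta=0$ the cost is strictly convex. In case (a) its impact part is strictly convex as well, because $\sigma>0$. Both properties persist for small $\delta$, uniformly in $t$.

We claim that, for all sufficiently small $\delta>0$,

$$\min_{\mathcal R_c}J^t=J_0(z^*)+\delta^2\sum_{l=1}^r\psi(t_l),\qquad t\in[-1,1]^r.\tag{18}$$

Let $u(\cdot)$ and $\lambda(\cdot)$ be the primal and dual solutions of (13). They are bounded on $[-1,1]$. Let the clock follow $z^*$, and put $u^l=\delta u(t_l)$. For $j\equiv k$, inequality (17) is the constraint in (13). For $j\not\equiv k$, it holds for small $\delta$ because $i_j$ is sold. This strategy attains the right side of (18).

Conversely, take any feasible strategy. The Lagrangian bound for (13), applied to $u^l/\delta$ and followed by (17), gives

$$
\begin{aligned}
K(u^l)+\delta g(t_l)^Tu_1^l&\ge\delta^2\psi(t_l)+\delta\sum_k\lambda_k(t_l)^TE_k^T(u_{k-1}^l-u_k^l)\\
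&\ge\delta^2\psi(t_l)-\delta\sum_k\big(\mathbf 1^T\lambda_k(t_l)\big)\,n_k[i_k].
\end{aligned}
$$

In addition,

$$\frac1{S_*}\sum_kn_k[i_*]\,g(t_l)^Tu_k^l=g(t_l)^Tu_1^l+\frac1{S_*}\sum_{k\ge2}n_k[i_*]\,g(t_l)^T(u_k^l-u_1^l).$$

The vectors $u^l$ are bounded on $\mathcal R_c$. Both error terms are therefore bounded in absolute value by a constant times $\delta$ times the expression in parentheses in (11). For small $\delta$ they are absorbed by $\kappa$, which proves (18).

If fewer than $m$ assets have been used, add assets with holding one and separate costs $\frac12\sum_kn_k[i]^2$. Rescale the unit of each asset so that the holdings equal $\bar S$. This preserves the prohibition of purchases, the form (10), and strict convexity. In case (a), multiply the cost by a constant so large that the Hessian of the impact part is at least $\rho I$ for all $t$. Finally, set $C=\Gamma/(2\mu\tau)$ and fix $H$.

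We obtain an affine family $G(t)$ for which

$$f(t)=\varphi(H,G(t))=c_0+c_1\sum_{l=1}^r\psi(t_l),\qquad c_1>0.$$

By Lemma 6.3, $f$ agrees on open subsets of $(-1,1)^r$ with at least $2^{rN/2}$ distinct polynomials $\chi$. A polynomial that vanishes on the graph of $f$ is divisible by each $v-\chi(t)$. Thus $\deg f\ge2^{rN/2}$.

Since $\mathcal R_c$ is compact, $f(t)$ depends continuously on $C$. By Lemma 4.1(a), the degree bound holds for all covariance matrices near $C$. These include a nonempty open set of positive definite matrices, on which $W(H,G(t),\mu)$ remains positive definite. Substituting $(H,G(t))$ into a formulation and applying Lemma 4.1(b) gives (16). □

## 7 Implications

### 7.1 Implications on the size of the semidefinite program

The upper and lower bounds now match in the following cases.

**Corollary 7.1** *Let $\rho>0$.*

(a) *For $\mathcal R_0$, fixed $m\ge2$ and any data, the smallest formulation of the regularized problem has size $\Theta(\log N)$.*

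(b) *For $\mathcal R_c$, $\mu>0$ and $2\log_2N+30\le m\le N/\log_2N$, the smallest formulation of the regularized problem has size $\Theta(mN)$ in the worst case over $C$. For the classical problem the same holds when $16\le m\le N/\log_2N$. The constants are absolute.*

(c) *Under the assumptions of* (b), *formulations of size polynomial in $N$ require $\Omega(mN/\log N)$ auxiliary variables as $N\to\infty$, in the worst case over $C$.*

*Proof* Part (a) follows from Theorems 3.1 and 5.1. In both ranges of (b), the integer $r$ of Theorem 6.1 satisfies $m/24\le r\le m$, and $m^2\log_2N\le mN$. Parts (b) and (c) follow from (16) and Theorem 3.1(b). □

For example, take $m=\lceil2\log_2N\rceil+30$. Prohibiting purchases raises the worst case size from $O(\log^3N)$ to $\Theta(N\log N)$. Part (c) shows that, among formulations of polynomial size, the $mN$ multipliers used in [16] are optimal in number up to a logarithmic factor.

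### 7.2 Implications on the choice of the regularization parameter

In [16], the parameter $\rho$ controls the conservatism of the robust solution, and $\Phi_\mu$ is shown to be nonincreasing. Our construction shows that tracing this function exactly can require exponentially many pieces.

**Proposition 7.1** *Let $\mathcal R=\mathcal R_c$, $\mu>0$ and $m\ge\log_2N+16$. There are holdings, a covariance matrix and a line segment $\mathcal U$ for which $\Phi_\mu$ is piecewise quadratic on $(1,3)$, with at least $2^N-1$ breakpoints.*

*Proof* Use the family constructed in the proof of Theorem 6.1(a), with one group and $m-1$ assets, before the covariance matrix is perturbed. Scale it so that $W(H,G(t),0)\succeq3I$. Add a separate asset with zero variance and combined impact $(2-t)/\lambda_{\min}(T)$. Its contribution to $\varphi$ is affine in $t$, and now $\lambda_{\min}(W(H,G(t),0))=2-t$ for $|t|\le1$.

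Replace $H$ by $H(t)=(2+t)hI$, and adjust $G(t)$ to keep $\Theta$ unchanged. For a large constant $h$, the function $\varphi(H(t),G(t))$ is increasing. It is an affine function plus a positive multiple of $\psi(t)$.

Let $\mathcal U=\{(H(t),G(t)):|t|\le1\}$. For $1<\rho<3$, the regularization constraint is $t\le2-\rho$, so the maximum in (2) is attained at $t=2-\rho$. Lemma 6.3 completes the proof. □

## 8 Concluding remarks

The semidefinite program of [16] treats the two feasible sets in the same way, but the sizes of their best formulations are very different. For unconstrained trading, the dependence on the number of periods can be reduced to a logarithm, and for two or more assets no further. When purchasing is prohibited, a factor $m$ can be saved over the usual sparse decomposition. Under the assumptions of Corollary 7.1(b), this is the best possible saving in the worst case.

The lower bounds concern exact formulations that serve all uncertainty sets. They are not bounds on running time, and they do not exclude small approximate formulations. The markets of Sect. 6 use widely separated scales and are not meant to describe typical data.

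Three cases remain open. For unconstrained trading, the bounds $\Omega(m^2+m\log N)$ and $O(m^2\log N)$ differ in their dependence on $m$. When purchasing is prohibited, we have not proved linear growth in $N$ for the regularized problem with a fixed number of assets. Nor have we proved it for a risk neutral trader.
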